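# Positive Definite Sparse Covariance Estimation in Matrix Multiplication Time, for Bounded Inputs and Fixed Tuning Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive definite sparse covariance estimation (PDSCE) fits a $d\times d$ sample covariance matrix under an $\ell_1$ penalty and a logarithmic barrier. For fixed tuning parameters, the dual proximal gradient method (DPGM) of Li, Xia, and Zhao has an iteration bound of order $d^2$, with one eigendecomposition per iteration. We show that, for fixed tuning parameters and every input of bounded spectral norm, the whole problem can be solved to accuracy $\epsilon$ in $d^{\omega}\operatorname{polylog}(d/\epsilon)$ real arithmetic operations, with high probability. Here $\omega>2$ is any achievable exponent of matrix multiplication. Up to logarithms, this is the cost of a single iteration. No sparsity, noise model, or lower eigenvalue bound is assumed. The method recursively optimizes random principal submatrices. It rests on a sampling lemma for the log-determinant that holds far from the optimum, and it also applies to the graphical lasso when the solution has bounded absolute row sums and the variances and weights are bounded. We further show that DPGM can need order $d^2$ iterations on bounded inputs from a suitable feasible start. Finally, on instances whose solution has bounded absolute row sums and bounded inverse diagonal, PDSCE is at least as hard as multiplying $0/1$ matrices.

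## 1 Introduction

Large covariance matrices are inputs to portfolio selection, classification, and dimension reduction. Thresholding estimates them well when they are sparse (Bickel and Levina 2008), but its output may be indefinite. Rothman (2012) therefore proposed the PDSCE problem

$$
\widehat\Sigma=\arg\min_{\Sigma\succ0}\ \tfrac12\|\Sigma-S\|_F^2-\tau\log\det\Sigma+\|W\circ\Sigma\|_1. \tag{1}
$$

Here $S$ is the sample covariance matrix, $\tau>0$, and $W$ is symmetric and nonnegative. The usual *uniform weights* are $W_{ii}=0$ and $W_{ij}=\rho$ for $i\ne j$.

Problem (1) has been solved by row-wise minimization (Rothman 2012), proximal Newton steps (Kyrillidis et al. 2014), and proximal gradient steps (Wei and Zhao 2023). Li, Xia, and Zhao (2026) introduced DPGM and proved a linear rate governed by a lower bound on $\lambda_{\min}(\widehat\Sigma)$. That bound decays like $1/d$, so their iteration count grows like $\rho^2d^2/\tau$. This raises a basic question about scalability: must solving (1) cost polynomially more than evaluating its gradient once?

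We show that it need not. Suppose we are given bounds

$$
\max_i\sum_j|\widehat\Sigma_{ij}|\le M,\qquad \max_i(\widehat\Sigma^{-1})_{ii}\le z. \tag{2}
$$

Our randomized algorithm solves (1) to high accuracy in $\widetilde O((Mz+\tau z^2)d^\omega)$ operations (Corollary 9). Unlike $\lambda_{\min}(\widehat\Sigma)$, both quantities in (2) have dimension-free bounds. For uniform weights, $\rho,\tau\le1\le r$, and $S\succeq0$ with $\|S\|_2\le r$, the total cost is

$$
\widetilde O\!\left(\frac{r^3}{\rho\tau}\,d^\omega\right).
$$

With fixed parameters and ordinary matrix multiplication, this replaces the $d^5$ guarantee of DPGM by $d^3$.

The main new ingredient is Lemma 6. After a normalization, a random principal submatrix containing about a fraction $p$ of the variables retains about a fraction $p^2$ of the available decrease of the objective. Its linear algebra costs only a fraction $p^\omega$. Since the restricted problem has the same form as the original, the saving can be applied recursively.

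Several ideas come from earlier work. Nesterov (2012) showed that random coordinate methods depend on the diagonal of the Hessian. Here, however, a pass over the entries with one inverse update per entry would cost $d^4$. Harvey (2009) recursed on submatrices of an inverse to compute matchings in matrix multiplication time. Recursive improvement of crude solvers follows Spielman and Teng (2014). Our outer loop follows the box-constrained Newton method of Cohen et al. (2017), and our row weights follow Garg and Könemann (2007).

## 2 Preliminaries

### Notations

For a symmetric matrix $E$, let $E_i$ be its $i$-th column, and put

$$
o_i(E)=\sum_{j\ne i}|E_{ij}|,\qquad \|E\|_{\rm row}=\max_i\sum_j|E_{ij}|\ \ge\|E\|_2 .
$$

We write $|x|$ for the Euclidean norm, and $\operatorname{diag}Z\le c$ when all $Z_{ii}\le c$. For $X\succ0$, let

$$
\mathcal D(X,E)=\log\det(X+E)-\log\det X,
$$

with value $-\infty$ unless $X+E\succ0$. This function is concave and monotone in $E$.

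A function $\varphi(E)=\sum_{ij}\varphi_{ij}(E_{ij})$ is *separable* if each $\varphi_{ij}=\varphi_{ji}:\mathbb R\to\mathbb R$ is convex and piecewise quadratic. It has *diagonal slope at most $c$* if $\varphi_{ii}(x+y)\le\varphi_{ii}(x)+cy$ for all $i$, $x$, and $y\ge0$. The letter $C$ denotes absolute constants that may change between occurrences.

### Computational model

Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Inverses and determinants then have the same cost (Bunch and Hopcroft 1974). One may take $\omega=2.372$ (Vassilevska Williams et al. 2024), and a recent preprint gives every $\omega>9/4$ (OpenAI 2026).

Real arithmetic, comparisons, logarithms, exponentials, and biased coin flips have unit cost. The notation $\widetilde O$ hides powers of logarithms of $d$, $1/\epsilon$, and the problem parameters. These powers may depend on $\omega$.

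### Two probabilistic inequalities

Let $T_k$ be independent, centered $n\times n$ random matrices with $\|T_k\|_2\le b$. Suppose $\sum_k\mathbb ET_kT_k^\top$ and $\sum_k\mathbb ET_k^\top T_k$ both have norm at most $v^2$. For $L\ge1$, the matrix Bernstein inequality (Tropp 2012, Theorem 1.6) gives

$$
\Pr\Big\{\big\|\textstyle\sum_kT_k\big\|_2>2L(v+b)\Big\}\le2ne^{-L}. \tag{3}
$$

Let $Q$ be a polynomial of degree at most two in independent Bernoulli$(p)$ variables, where $p\le1/2$. Then $\mathbb EQ^4\le(9/p)^2(\mathbb EQ^2)^2$ (O'Donnell 2014, Theorem 10.21). Hölder's inequality yields

$$
\mathbb EQ^2\le81p^{-2}(\mathbb E|Q|)^2. \tag{4}
$$

## 3 Row Bounds for the PDSCE Solution

The solution of (1) is characterized by

$$
\widehat\Sigma-\tau\widehat\Sigma^{-1}=S-\widehat\Gamma,\qquad |\widehat\Gamma_{ij}|\le W_{ij},\qquad \widehat\Gamma_{ij}\widehat\Sigma_{ij}=W_{ij}|\widehat\Sigma_{ij}|. \tag{5}
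$$

**Theorem 1.** *Let $0<\rho,\tau\le1\le r$. Suppose that $W_{ii}=0$, $W_{ij}\ge\rho$ for $i\ne j$, $S_{ii}\ge0$, and*

$$
S_{ii}^2+\sum_{j\ne i}(|S_{ij}|-\rho/2)_+^2\le r^2\quad\text{for all }i. \tag{6}
$$

*Then (2) holds with $M=5r^2/\rho$ and $z=2r/\tau$.*

*Proof.* Multiply (5) by $\widehat\Sigma$ and take the $(i,i)$ entry. With $x=\widehat\Sigma_i$,

$$
|x|^2+\rho\,o_i(\widehat\Sigma)\le\tau+\langle S_i,x\rangle\le\tau+r|x|+\tfrac\rho2\,o_i(\widehat\Sigma).
$$

Thus $|x|\le r+\sqrt\tau\le2r$ and $o_i(\widehat\Sigma)\le(2/\rho)(\tau+r^2/4)$. Finally, (5) gives $\tau(\widehat\Sigma^{-1})_{ii}=\widehat\Sigma_{ii}-S_{ii}\le2r$. ∎

Condition (6) holds if $\|S\|_2\le r$. It also holds with bounded $r$ if $S$ is entrywise within $\rho/2$ of a population covariance matrix of bounded norm. That matrix may be singular, and $\|S\|_2$ may then be large.

## 4 Existing Algorithms for PDSCE

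Table 1 compares guarantees for uniform weights with $\rho$, $\tau$, and $r$ fixed. We credit the gradient methods with $\widetilde O(d^\omega)$ operations per iteration.

| Method | Source of guarantee | Total cost |
|---|---|---|
| Proximal gradient, DPGM | Li, Xia, and Zhao (2026) | $\widetilde O(d^{\omega+2})$ |
| Accelerated DPGM | The same constants with Nesterov (2013) | $\widetilde O(d^{\omega+1})$ |
| Recursive random blocks | This paper | $\widetilde O(d^{\omega})$ |

*Table 1: Cost of a high-accuracy solution for bounded inputs and fixed parameters.*

Interior point methods for semidefinite programming, such as those of Huang et al. (2022) and Song and Zhang (2026), depend only logarithmically on conditioning. They maintain a matrix whose order is the number of constraints. In the direct formulation of (1), that matrix has order $d^4$ entries.

### Dual Proximal Gradient Method

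Let $\mathcal J_\tau$ apply $x\mapsto(x+\sqrt{x^2+4\tau})/2$ to the eigenvalues of a matrix. Let $\mathcal P_W$ be the projection onto $\{|\Gamma_{ij}|\le W_{ij}\}$. DPGM iterates

$$
\Sigma_t=\mathcal J_\tau(S-\Gamma_t),\qquad\Gamma_{t+1}=\mathcal P_W(\Gamma_t+\eta\Sigma_t).
$$

The factor $d^2$ in its guarantee is attained on bounded inputs.

**Proposition 2.** *Fix uniform weights with $0<\rho\le1/100$, and fix $0<\tau\le1/2$. For infinitely many $d$, there are $S\succ0$ with $\|S\|_2\le C$ and a feasible $\Gamma_0$ with the following property. For every constant step $0<\eta\le2$, DPGM needs $\Omega(\rho^2d^2/\tau)$ iterations to reach $\|\Sigma_t-\widehat\Sigma\|_F\le\tau/(\rho d)$.*

*Proof.* Take a large cubic expander on $n$ vertices with girth at least five. Let $K$ be its squared Laplacian, scaled by a constant so that $K\succeq I$ on $\mathbf 1^\perp$. Each row of $K$ has three negative and six positive off-diagonal entries.

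Put $\zeta=\rho/10$, $\theta=\tau/(\zeta n)$, and $\Sigma^\circ=K+\theta I$. Let $\Gamma^\circ$ have zero diagonal, off-diagonal entries $\rho\operatorname{sign}K_{ij}$ where $K_{ij}\ne0$, and entries $\zeta$ elsewhere. Define $S^\circ=\Sigma^\circ-\tau(\Sigma^\circ)^{-1}+\Gamma^\circ$.

We have $\tau(\Sigma^\circ)^{-1}=\zeta\mathbf 1\mathbf 1^\top+Z$, where $Z\mathbf 1=0$ and $\|Z\|_2\le\tau$. The matrix $\Gamma^\circ-\zeta\mathbf 1\mathbf 1^\top$ has row sums $2\rho$ and norm at most $10\rho$. Considering $\mathbf 1$ and $\mathbf 1^\perp$ separately shows that $0\prec S^\circ\preceq CI$.

Take $d=2n$ and $S=S^\circ\oplus S^\circ$. By (5), $\widehat\Sigma=\Sigma^\circ\oplus\Sigma^\circ$ and $\widehat\Gamma=\Gamma^\circ\oplus\Gamma^\circ$. Obtain $\Gamma_0$ from $\widehat\Gamma$ by filling both off-diagonal blocks with $\zeta/2$. Then $\|\Gamma_0-\widehat\Gamma\|_F=\zeta n/\sqrt2$.

The matrices $S-\Gamma_0$ and $S-\widehat\Gamma$ differ only on the plane of blockwise constant vectors. There, $S-\Gamma_0$ has eigenvalues at most $-\zeta n/4$. Hence $\Sigma_0$ has eigenvalues in $(0,4\theta]$ on that plane, and $\|\Sigma_0-\widehat\Sigma\|_F\le5\theta$.

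Since $\mathcal P_W(\Gamma_0+\eta\widehat\Sigma)=\Gamma_0$, the first step has length at most $10\theta$. The map $\mathcal J_\tau$ is the 1-Lipschitz gradient of a convex function, so the iteration is nonexpansive and no later step is longer.

Finally, suppose $\|\Sigma_t-\widehat\Sigma\|_F\le\tau/(\rho d)$, which is less than $\theta/8$. The identity $\Sigma_t-\tau\Sigma_t^{-1}=S-\Gamma_t$ gives $\|\Gamma_t-\widehat\Gamma\|_F\le\theta/8+\zeta n/7$. Thus $t=\Omega(\zeta n/\theta)=\Omega(\rho^2d^2/\tau)$. ∎

## 5 Proposed Method: Recursive Random Blocks

We treat the more general problem

$$
\min_{X\succ0}F(X)=\varphi(X)-\log\det X, \tag{7}
$$

where $\varphi$ is separable. The method repeatedly solves local problems of a fixed normalized form.

### Local Problems

A *local problem* of order $n$ is a pair $(A,\varphi)$ such that

- $0\prec A\preceq I$ and $\operatorname{diag}A^{-1}\le2$;
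- $\varphi$ is separable, $\varphi(0)=0$, and $\varphi$ has diagonal slope at most $2$.

Its *gain* and *value* are

$$
G(E)=\mathcal D(A,E)-\varphi(E),\qquad \mathrm{OPT}=\max\{G(E):\|E\|_{\rm row}\le1\}.
$$

The condition number of $A$ can be of order $n$.

For an index set $\Omega$, restricting $E$ to $\Omega\times\Omega$ gives another local problem, with matrix $((A^{-1})_{\Omega\Omega})^{-1}$. By the Schur complement formula, the two gains agree on such $E$. We write $\mathrm{OPT}_\Omega$ for the restricted value. A *$p$-sample* is the union of two independent random sets, each containing every index independently with probability $p$.

Suppose $X\succ0$ and $\operatorname{diag}X^{-1}\le1$. Let $\psi$ be separable, with $\psi(0)=0$ and diagonal slope at most $1$. Then

$$
\mathrm{Model}(X,\psi)=\big((X^{-1}+I)^{-1},\ \psi+\operatorname{tr}\big)
$$

is a local problem. The next operation enforces the required bound on the inverse.

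**Lemma 3.** *Given $X\succ0$ of order $n$ and $c>0$, one can compute in $O(n^\omega)$ operations a diagonal matrix $Y=\mathrm{Sweep}(X,c)$ such that*

$$
0\preceq Y\preceq I/c,\qquad\operatorname{diag}(X+Y)^{-1}\le c,\qquad\mathcal D(X,Y)\ge c\operatorname{tr}Y.
$$

*Proof.* For $i=1,\dots,n$, add $(1/c-1/Z_{ii})_+$ to the $i$-th diagonal entry, where $Z$ is the current inverse. This changes $Z_{ii}$ to $\min(Z_{ii},c)$ and increases no other diagonal entry of $Z$. During the addition, the derivative of $\log\det$ is at least $c$.

The additions for a group of consecutive indices depend only on the corresponding principal block of the current $Z$. We can therefore process the first half recursively, recompute the inverse, and process the second half. The cost satisfies $T(n)\le2T(\lceil n/2\rceil)+O(n^\omega)$. ∎

### The Recursion

Let $L=\lceil C_0\log(2d)\rceil$ and $p=(C_1L^8)^{-1/(\omega-2)}$. The constants $C_2$, $C_1$, and $C_0$ are chosen sufficiently large in that order, with $C_0$ depending on $\omega$.

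> **Algorithm 1: Improve$(A,\varphi,g)$**, for a local problem of order $n\le d$ and a target $g>0$
>
> Put $\varphi^+(E)=\varphi(E)+\sum_i(E_{ii}-1)_+$, $\ s=1/(600(15L)^2)$, and $\gamma=sg/2$.
>
> Put $\theta=1/(32n^2)$ if $n<L/p$, and $\theta=p^2/(C_2L^5)$ otherwise.
>
> Starting from $E=0$ and $w=0\in\mathbb R^n$, repeat $\lceil4/(\theta s)\rceil$ times:
>
> 1. Add $\mathrm{Sweep}(A+E,3)$ to $E$. If $G(E)\ge g/30$, **return** $E/(4L)$.
> 2. Put $u_i=\frac g{30L}\,e^{w_i}/\sum_je^{w_j}$. Form $(A',\varphi')=\mathrm{Model}(3(A+E),\psi)$, with gain $G'$, where
> $$\psi(E')=\varphi^+(E+E'/3)-\varphi^+(E)+\tfrac13\textstyle\sum_iu_io_i(E').$$
> 3. If $n<L/p$, let $E'$ maximize $\langle A'^{-1},E'\rangle-\varphi'(E')-4n^2\|E'\|_F^2$ subject to $|E'_{ij}|\le1/(4n^2)$. This is done entrywise.
>
>    Otherwise draw a $p$-sample $\Omega$. If $\Omega$ is empty or $|\Omega|>4pn$, put $E'=0$. If not, call Improve on the restriction of $(A',\varphi')$ to $\Omega$ with each target $2^{-k}\gamma$, $0\le k\le L$. Let $E'$ be the output of largest gain, padded with zeros.
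> 4. Add $E'/3$ to $E$, and add $o_i(E')/3$ to each $w_i$.
>
> **Return** $0$.

### The Outer Loop

After rescaling $X$, assume that (7) has a minimizer $\widehat X$ with

$$
\|\widehat X\|_{\rm row}\le\chi,\qquad\operatorname{diag}\widehat X^{-1}\le1/4. \tag{8}
$$

In particular, $\chi\ge4$. Let every $\varphi_{ij}$ be $m$-strongly convex, where $m=0$ is allowed. Given $F_0\ge F(I)-F(\widehat X)$ and an accuracy $\delta\in(0,1)$, put

$$
\Lambda=\chi+\min(\chi^2,1/m),\qquad \eta=\frac{\delta^2}{C_3\Lambda d},\qquad \ell=\Big\lceil\log\frac{F_0+1}{\eta}\Big\rceil.
$$

Define $\widetilde\varphi$ by changing only the diagonal terms of $\varphi$:

$$
\widetilde\varphi_{ii}(x)=\inf_{y\ge0}\{\varphi_{ii}(x-y)+y/2\}+\tfrac12(x-\chi)_+ .
$$

Let $\widetilde F=\widetilde\varphi-\log\det$. To control the row sums, let $\Psi=\sum_i\Psi_i$, where $\Psi_i(X)=\eta\exp(\ell(o_i(X)/\chi-1))$.

The operation Trim acts on $\mathcal H=\{i:X_{ii}>20\chi\}$. It resets $X_{ii}$ to $10\chi$ for $i\in\mathcal H$, and adds $\sum_{i\in\mathcal H}|X_{ij}|$ to $X_{jj}$ for $j\notin\mathcal H$. The constants $C_3$, $C_4$, and $C_5$ are chosen sufficiently large in that order.

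> **Algorithm 2: Solver for Problem (7)**
>
> Put $s=1/(C_3\Lambda)$, $\beta=1/(C_4\ell^2L)$, $X=I$, and $\bar h=F_0+1$.
>
> While $\bar h\ge8\eta d$, perform the following steps $\lceil C_5\Lambda\ell^2L^2\rceil$ times and then halve $\bar h$:
>
> 1. Trim $X$, and then add $\mathrm{Sweep}(X,1)$.
> 2. Put $\psi(E)=\widetilde\varphi(X+E)-\widetilde\varphi(X)+\frac\ell\chi\sum_i\Psi_i(X)\,(o_i(X+E)-o_i(X))$.
> 3. Compute $E=\mathrm{Improve}(\mathrm{Model}(X,\psi),\,s\bar h/4)$. Replace $X$ by $X+\beta E$ if this decreases $\widetilde F+\Psi$.
>
> **Return** $\mathrm{Trim}(X)$.

## 6 Convergence Analysis

### Accuracy of the Local Model

We first quantify the strict concavity of the log-determinant. This surplus will pay for all second-order errors.

**Lemma 4.** *Let $X\succ0$, $X+\Delta\succ0$, and $0<s\le1/2$. Put*

$$
K=\Delta(X+s\Delta)^{-1}\Delta,\qquad B=2X+\Delta,\qquad\sigma=\mathcal D(X,s\Delta)-s\mathcal D(X,\Delta).
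$$

*Then $sK\preceq B$ and $s\operatorname{tr}(B^{-1}K)\le8\sigma$.*

*Proof.* Both claims are invariant under congruence. We may therefore take $X=I$ and $\Delta$ diagonal, with entries $a>-1$. The first claim is then $sa^2/(1+sa)\le2+a$, which is immediate for either sign of $a$. For the second,

$$
\log(1+sa)-s\log(1+a)=\int_0^a\frac{s(1-s)x\,dx}{(1+sx)(1+x)}\ge\frac{sa^2}{8(1+sa)(2+a)},
$$

because $1+sx\le2(1+sa)$ and $1+x\le2+a$ for $x$ between $0$ and $a$. ∎

The next lemma shows that the model never overstates progress and preserves good directions. It tolerates some large diagonal entries in $X$.

**Lemma 5.** *Let $X\succ0$ with $\operatorname{diag}X^{-1}\le1$, and let $A=(X^{-1}+I)^{-1}$.*

*(a) For every symmetric $E$, $\ \mathcal D(A,E)-\operatorname{tr}E\le\mathcal D(X,E)$.*

*(b) Suppose $X\preceq MI+Y$, where $M\ge1$ and $Y\succeq0$ is diagonal. Suppose also that $X+\Delta_0\succ0$ and $\|\Delta_0\|_{\rm row}\le M$. Then there is a diagonal $P$, with $0\preceq P\preceq MI$ and $\operatorname{tr}P\le\operatorname{tr}Y$, such that $\Delta=\Delta_0+P$ satisfies*

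$$
\mathcal D(A,s\Delta)-s\operatorname{tr}\Delta\ \ge\ s\mathcal D(X,\Delta_0)-s\operatorname{tr}Y-2s^2\|\Delta\|_F^2
$$

*for $0<s\le1/(200M)$. The last term can be omitted if $s\le1/(600M^2)$.*

*Proof.* If $X+E\succ0$, put $N=E(X+E)^{-1}E$. Then

$$
I+A^{-1}E=(I+E-N)(I+X^{-1}E). \tag{9}
$$

(a) We may assume $A+E\succ0$, and then $X+E\succ0$. Applying (9) along the segment from $0$ to $E$ shows by continuity that $I+E-N\succ0$. Its log-determinant is at most $\operatorname{tr}(E-N)\le\operatorname{tr}E$.

(b) Let $\mathcal H=\{i:Y_{ii}>M\}$, with complement $\mathcal L$. Set $P_{jj}=\sum_{i\in\mathcal H}|(\Delta_0)_{ij}|$. Then $\operatorname{tr}P\le M|\mathcal H|\le\operatorname{tr}Y$ and $\|\Delta\|_{\rm row}\le2M$. Use the notation of Lemma 4 and take $E=s\Delta$, so that $N=s^2K$.

Since $B_{\mathcal{LL}}\preceq6MI$, we have $\|N_{\mathcal{LL}}\|_2\le6Ms$. The inequality $xx^\top\preceq\|x\|_1\operatorname{Diag}(|x_j|)$ gives

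$$
\sum_{i\in\mathcal H}\Delta_i\Delta_i^\top\preceq4MP.
$$Also $X+s\Delta\succeq sP$, so $\|N_{\mathcal{HH}}\|_2\le4Ms$. As $N\succeq0$, we get $\|N\|_2\le10Ms$. Thus $\|N\|_2,\|E\|_2\le1/4$.

These bounds also hold for all smaller $s$, so (9) and continuity give $A+E\succ0$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$
\mathcal D(A,s\Delta)-s\operatorname{tr}\Delta\ge s\mathcal D(X,\Delta)+\sigma-2s^2\operatorname{tr}K-2s^2\|\Delta\|_F^2. \tag{10}
$$

Every $B\succ0$ satisfies $B^{-1}\succeq(B_{\mathcal{LL}})^{-1}\oplus0$. Hence Lemma 4 gives $\operatorname{tr}K_{\mathcal{LL}}\le48M\sigma/s$. Since $(X+s\Delta)^{-1}\preceq2X^{-1}$, its entries have modulus at most $2$, and so $K_{ii}\le8M^2$. Therefore

$$
s^2\operatorname{tr}K\le48Ms\,(\sigma+s\operatorname{tr}Y).
$$

Similarly, $(X+s\Delta)_{\mathcal{LL}}\preceq3MI$ gives $\|\Delta\|_F^2\le3M\operatorname{tr}K+4M^2|\mathcal H|$. Thus

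$$
s^2\|\Delta\|_F^2\le148M^2s\,(\sigma+s\operatorname{tr}Y).
$$

Substituting in (10) and using $\mathcal D(X,\Delta)\ge\mathcal D(X,\Delta_0)$ proves both assertions. ∎

### Random Principal Submatrices

Restricting a good direction to a random block usually destroys positive definiteness. We repair it by a diagonal correction inside the block, whose cost is of second order.

**Lemma 6.** *Consider a local problem of order $n$ with $\mathrm{OPT}\ge\gamma>0$. Suppose $p\le1/2$, $pn\ge L\ge1$, and $8ne^{-L}+e^{-2L/3}\le p^2/1300$. Then a $p$-sample satisfies*

$$
\mathbb E\big[\min(\mathrm{OPT}_\Omega,\gamma)\,\mathbf 1\{|\Omega|\le4pn\}\big]\ge\frac{p^2\gamma}{CL^4}.
$$

*Proof.* Choose $\Delta$ with $\|\Delta\|_{\rm row}\le1$ and $G(\Delta)\ge\gamma$. For large absolute constants $C'$ and $C''$, put

$$
\lambda=C'L^4,\qquad\alpha=\frac1{C''\lambda},\qquad t=\alpha p^2,\qquad X=A+t\Delta,\qquad Z=X^{-1}.
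$$

Then $\operatorname{diag}Z\le4$ and $Z\succeq I/2$. Let $q_i=\Delta_i^\top Z\Delta_i$ and $\sigma=\mathcal D(A,t\Delta)-t\mathcal D(A,\Delta)$. Since $2A+\Delta\preceq3I$, these facts and Lemma 4 give

$$
|\Delta_i|^2/2\le q_i\le4,\qquad\|Z^{1/2}\Delta\|_2^2\le3/t,\qquad\sum_iq_i\le24\sigma/t. \tag{11}
$$

*Step 1: the candidate.* Let $U$ and $U'$ be the diagonal indicator matrices of the two sets forming $\Omega$. Define

$$
E=\tfrac\alpha2(U\Delta U'+U'\Delta U),\qquad k_i=\Delta_i^\top U'ZU'\Delta_i,
$$

$$
y_i=\lambda\alpha^2(k_i+pq_i),\qquad Y=U\operatorname{Diag}(y).
$$

We have $k_i\le4$ and $\mathbb Ek_i\le p^2q_i+4p|\Delta_i|^2\le9pq_i$. Thus $y_i\le8\lambda\alpha^2$. The matrix $E+Y$ is supported on $\Omega\times\Omega$ and satisfies $\|E+Y\|_{\rm row}\le1$.

The fluctuation $R=E-t\Delta$ has mean zero. It is the symmetric part of

$$
\alpha(U-pI)\Delta U'+\alpha p\,\Delta(U'-pI).
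$$

The first term has mean zero given $U'$. With $\nu=\|Z^{1/2}RZ^{1/2}\|_F^2$, independence and (11) therefore give

$$
\mathbb E\nu\le4\alpha^2\Big(p\sum_i\mathbb Ek_i+p^3\sum_iq_i\Big)\le960\alpha\sigma,\qquad\mathbb E\operatorname{tr}Y\le240\lambda\alpha\sigma. \tag{12}
$$

*Step 2: positive definiteness.* Put

$$
V_0=(X+\lambda\alpha^2p^2\operatorname{Diag}(q))^{-1/2},\qquad V=(X+p\operatorname{Diag}(y))^{-1/2}.
$$

The first matrix is deterministic, and the second depends only on $U'$. We have $V^2\preceq V_0^2\preceq Z$, so both have columns of norm at most $2$.

Let $O$ be any fixed matrix with columns of norm at most $2$. Let $T$ be a fixed matrix whose rows have norms $b_i$. By (3), except with probability $2ne^{-L}$,

$$
\|O(U-pI)T\|_2\le CL\Big(\sqrt p\,\|O\operatorname{Diag}(b)\|_2+\sqrt p\,\|T\|_2+\max_ib_i\Big). \tag{13}
$$

The same holds with $U'$ in place of $U$. We apply (13) four times, using (11), $\alpha\lambda\le1$, and

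$$
\|V_0\operatorname{Diag}(\sqrt q)\|_2\le\frac1{\alpha p\sqrt\lambda},\qquad\|V\operatorname{Diag}(\sqrt k)\|_2\le\frac1{\alpha\sqrt{\lambda p}}.
$$

1. Take $U'$, $O=V_0$, and $T=\Delta$, so that $b_i^2\le2q_i$. Adding the term $p\|V_0\Delta\|_2\le\sqrt{3/\alpha}$ gives
$$\|VU'\Delta\|_2\le\|V_0U'\Delta\|_2\le\frac{CL}{\alpha\sqrt{\lambda p}}.$$
2. Take $U'$, $O=V_0$, and $T=\Delta V_0$, so that $b_i^2\le q_i$. Replacing $V_0$ by $V$ cannot increase the resulting norm, and hence
$$\alpha p\,\|V(U'-pI)\Delta V\|_2\le CL/\sqrt\lambda.$$
3. Condition on $U'$ and take $O=V$ and $T=\Delta U'V$, so that $b_i^2\le k_i$. With item 1,
$$\alpha\|V(U-pI)\Delta U'V\|_2\le CL^2/\sqrt\lambda.$$
4. Condition on $U'$ and take $O=V$ and $T=\operatorname{Diag}(y)V$. Here $b_i\le2y_i$ and $p\|T\|_2^2\le\max_iy_i$, so
$$\|V(Y-p\operatorname{Diag}(y))V\|_2\le CL/\sqrt\lambda.$$

Let $\mathcal E$ be the event that these four bounds hold and $|\Omega|\le4pn$. The scalar Chernoff bound and our hypothesis give $\Pr(\mathcal E^c)\le p^2/1300$. For large $C'$, on $\mathcal E$ we have $\|VRV\|_2\le1/4$ and $X+Y\succeq V^{-2}/2$. Consequently,

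$$
-\tfrac12(X+Y)\preceq R\preceq\tfrac12(X+Y). \tag{14}
$$

*Step 3: the gain.* Let $Z'=(X+Y)^{-1}\preceq Z$. Since $\mathcal D(X,Y)\ge0$, (14) gives

$$
\mathcal D(X,R+Y)\ge\langle Z',R\rangle-\operatorname{tr}(Z'RZ'R)\ge\langle Z',R\rangle-\nu.
$$

The eigenvalues of $I-X^{1/2}Z'X^{1/2}$ are $x/(1+x)$, where $x$ ranges over the eigenvalues of $Z^{1/2}YZ^{1/2}$. Their squares sum to at most $\operatorname{tr}(ZY)\le4\operatorname{tr}Y$. By Cauchy–Schwarz, $|\langle Z-Z',R\rangle|\le\nu+\operatorname{tr}Y$.

Convexity and the slope bound on $\varphi$ now show that, on $\mathcal E$,

$$
G(E+Y)\ge Q-2\nu-3\operatorname{tr}Y,
$$

where

$$
Q=\mathcal D(A,t\Delta)+\langle Z,R\rangle-\tfrac\alpha2\sum_{ij}(U_{ii}U'_{jj}+U'_{ii}U_{jj})\,\varphi_{ij}(\Delta_{ij}).
$$

The polynomial $Q$ has degree at most two, and its mean is $\mu=tG(\Delta)+\sigma\ge t\gamma+\sigma$. By (12), $\mathbb E(2\nu+3\operatorname{tr}Y)\le\mu/8$ for large $C''$.

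*Step 4: truncation.* Put $a=\mathbb E|Q|\ge\mu$, so that $\mathbb EQ_+\ge a/2$. By (4) and the inequality $(Q-T)_+\le Q^2/(4T)$,

$$
\mathbb E\min(Q_+,81a/p^2)\ge a/4.
$$

For $x\ge0$, the ratio $\min(x,T)/T$ is nonincreasing in $T$. The last inequality therefore holds with $\mu$ in place of $a$. As $\mathrm{OPT}_\Omega\ge0$,

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\min(\mathrm{OPT}_\Omega,81\mu/p^2)\big]\ge\frac\mu4-\frac\mu8-\frac{81\mu}{1300}\ge\frac\mu{16}.
$$

By the same monotonicity, we can replace $\mu$ on both sides by $t\gamma$. Since $81t\gamma/p^2\le\gamma$, the lemma follows. ∎

### Analysis of the Recursion

**Proposition 7.** *Suppose each $\varphi_{ij}$ has $O(L)$ pieces. Algorithm 1 uses $n^\omega L^{O(1)}$ operations. Its output satisfies $G(E)\ge0$ and $\max_io_i(E)\le1$. If $\mathrm{OPT}\ge g$, then $G(E)\ge g/(120L)$ with probability at least $1/2$.*

*Proof.* We argue by induction on $n$. The parameters of Section 5 satisfy the hypotheses of Lemma 6 when $L/p\le n\le d$, and $p\le1/8$.

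*One step.* We claim that Step 3 always yields $G'(E')\ge0$ and $\max_io_i(E')\le1$. We also claim that, if $(A',\varphi')$ has value at least $\gamma$, then

$$
\mathbb E\min(G'(E'),\gamma)\ge\theta\gamma. \tag{15}
$$

Suppose $n<L/p$. Since $\|A'^{-1}\|_2\le2n$, the function maximized in Step 3 is a lower bound for $G'$ on its box, and it vanishes at $0$. Let $\Delta$ attain the value of $(A',\varphi')$. Because $A'$ and $A'+\Delta$ are at most $2I$, strong concavity gives

$$
\langle A'^{-1},\Delta\rangle-\varphi'(\Delta)\ge\gamma+\|\Delta\|_F^2/8.
$$

The maximized function is thus at least $\theta\gamma$ at $\theta\Delta$.

Suppose $n\ge L/p$. The deterministic claims follow by induction. If $\min(\mathrm{OPT}_\Omega,\gamma)\ge2^{-L}\gamma$, some target lies within a factor two below this minimum. Lemma 6 and induction bound the left side of (15) below by

$$
\frac1{480L}\Big(\frac{p^2}{CL^4}-2^{-L}\Big)\gamma\ge\theta\gamma.
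$$

*Row sums.* Put $G^+(E)=\mathcal D(A,E)-\varphi^+(E)$. The sweep does not decrease $G^+$, because $\varphi^+$ has diagonal slope at most $3$. By Lemma 5(a), Step 4 increases $G^+$ by at least

$$
G'(E')+\tfrac13\sum_iu_io_i(E').
$$

In particular, $0\le G^+(E)\le G(E)$ throughout. Using $e^x-1\le2x$ on $[0,1]$ and summing over the rounds,

$$
\max_io_i(E)\le\max_iw_i\le\log\sum_ie^{w_i}\le\log n+\frac{60L}{g}\,G^+(E).
$$

Whenever Step 2 is reached, the right side is at most $3L$. One further step adds at most $1/3$ to each $w_i$. Hence a returned matrix $E/(4L)$ has off-diagonal row sums at most $1$. By concavity, its gain is at least $g/(120L)$.

*Every model has value at least $\gamma$.* Let $\|E^*\|_{\rm row}\le1$ and $G(E^*)\ge g$. At Step 2, put $Y=\operatorname{Diag}((E_{ii}-1)_+)$. Then

$$
\operatorname{tr}Y=G(E)-G^+(E)\le g/30.
$$

Since $A+E\succ0$ and $A\preceq I$, we have $E_{ii}>-1$. Thus $\|E-Y\|_{\rm row}\le4L$.

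Apply Lemma 5(b) with $X=3(A+E)$, $\Delta_0=3(E^*+Y-E)$, $M=15L$, and diagonal matrix $3Y$. It gives $\Delta=\Delta_0+P$ with $\operatorname{tr}P\le3\operatorname{tr}Y$ and $\|s\Delta\|_{\rm row}\le1$. We have

$$
\mathcal D(X,\Delta_0)\ge\mathcal D(A,E^*)-\mathcal D(A,E),\qquad\varphi^+(E+\Delta/3)\le\varphi(E^*)+6\operatorname{tr}Y.
$$

Convexity of $\varphi^+$ now yields

$$
G'(s\Delta)\ge s\Big(G(E^*)-G^+(E)-9\operatorname{tr}Y-5L\sum_iu_i\Big)\ge sg\Big(1-\frac{1+9+5}{30}\Big)=\gamma.
$$

*Termination.* Assume $\mathrm{OPT}\ge g$. The quantities $\min(G'(E'),\gamma)$ sum to at most $g/30+\gamma\le g$ over all executed steps. By (15), the expected number of executed steps is at most $g/(\theta\gamma)=2/(\theta s)$. By Markov's inequality, the loop is exhausted with probability at most $1/2$.

*Cost.* Each recursion level adds at most one breakpoint to each $\varphi_{ij}$, and the depth is $O(L)$. For $n<L/p$, the cost is $L^{O(1)}$. Otherwise,

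$$
T(n)\le CL^8p^{-2}\big(T(4pn)+O(Ln^\omega)\big).
$$

Our choice of $p$ makes $CL^8p^{-2}(4p)^\omega\le1/2$. Hence $T(n)\le n^\omega L^{O(1)}$. ∎

### Main Result

**Theorem 8.** *Let each $\varphi_{ij}$ have $O(1)$ pieces and be $m$-strongly convex, with $m\ge0$. Suppose Problem (7) has a minimizer satisfying (8). Given $\chi$, $m$, $F_0$, and $\delta$, Algorithm 2 uses*

$$
\big(\chi+\min(\chi^2,1/m)\big)\,d^\omega\,\ell^3L^{O(1)}
$$

*operations. It returns $X\succ0$, and $\|X-\widehat X\|_F\le\delta$ with probability at least $1-1/(2d)$.*

*Proof.* *The modified objective.* Optimality gives $(\widehat X^{-1})_{ij}\in\partial\varphi_{ij}(\widehat X_{ij})$. The infimum defining $\widetilde\varphi_{ii}$ caps the slope of $\varphi_{ii}$ at $1/2$. By (8), the value and these subgradients at $\widehat X$ are unchanged. Thus $\widehat X$ minimizes $\widetilde F$, and $\widetilde F(\widehat X)=F(\widehat X)$. Moreover, $\widetilde\varphi_{ii}$ has slope at most $1$ everywhere and at least $1/2$ on $[\chi,\infty)$.

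If $X\succ0$ and $\|X\|_{\rm row}\le25\chi$, then

$$
\|X-\widehat X\|_F^2\le C\Lambda\big(\widetilde F(X)-F(\widehat X)\big). \tag{16}
$$

Indeed, the gap is the sum of the remainders of $-\log\det$ and $\widetilde\varphi$ after linearization at $\widehat X$. The first is at least $\|X-\widehat X\|_F^2/(2(25\chi)^2)$. The second is at least $\frac12\min(m,1/(100\chi))\|X-\widehat X\|_F^2$, because the cap exceeds $(\widehat X^{-1})_{ii}$ by at least $1/4$.

*Invariants.* Let $h(X)=\widetilde F(X)+\Psi(X)-F(\widehat X)$. Initially, $h\le F_0+1$. While this bound holds, $\Psi\le h$ gives $o_i(X)\le2\chi$ for all $i$.

Trimming does not increase $h$. To see this, let $T$ be diagonal, with $T_{ii}=\sqrt{8\chi/X_{ii}}$ on $\mathcal H$ and $T_{ii}=1$ elsewhere. The matrix $\mathrm{Trim}(X)-TXT$ is diagonally dominant with nonnegative diagonal, so $\mathrm{Trim}(X)\succeq TXT\succ0$. The function $\Psi$ is unchanged, and $\widetilde F$ changes by at most

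$$
\sum_{i\in\mathcal H}\Big(\log\frac{X_{ii}}{8\chi}+2\chi-\frac{X_{ii}-10\chi}2\Big)\le0.
$$

By Lemma 3, the sweep does not increase $h$ either. Hence $h$ never increases. After Step 1, we have $\|X\|_{\rm row}\le25\chi$ and $\operatorname{diag}X^{-1}\le1$.

*Progress.* Suppose $\bar h/2\le h(X)\le\bar h$ after Step 1. Let $G$ be the gain of the model, and put $\Delta=\widehat X-X$. Apply Lemma 5(b) with $Y=0$ and $M=26\chi$. Convexity of $\widetilde\varphi$, of $o_i$, and of the exponential gives

$$
G(s\Delta)\ge s\big(h(X)-\Psi(\widehat X)\big)-2s^2\|\Delta\|_F^2.
$$

Here $\Psi(\widehat X)\le\eta d\le h(X)/4$. By (16), for large $C_3$ the right side is at least $sh(X)/2\ge s\bar h/4$. Also $\|s\Delta\|_{\rm row}\le1$.

Proposition 7 therefore gives $G(E)\ge s\bar h/(480L)$ with conditional probability at least $1/2$. In that case, Lemma 5(a), concavity of $G$, and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give

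$$
h(X+\beta E)\le h(X)-\frac{\beta s\bar h}{480L}+\Big(\frac{\ell\beta}\chi\Big)^2\bar h\le h(X)-\frac{\beta s\bar h}{960L}.
$$

The last inequality holds for large $C_4$, because $s\chi^2\ge1/(2C_3)$.

Thus $O(\Lambda\ell^2L^2)$ successful calls bring $h$ down to $\bar h/2$. For large $C_5$, a Chernoff bound shows that a phase fails with probability at most $e^{-\ell^2L^2}$. There are $O(\ell)$ phases. If none fails, the final value of $h$ is below $8\eta d$, and (16) gives the stated accuracy. The total number of calls to Algorithm 1 is $O(\Lambda\ell^3L^2)$. ∎

**Corollary 9.** *Given bounds $M$ and $z$ satisfying (2), one can compute $\Sigma\succ0$ such that $\|\Sigma-\widehat\Sigma\|_F\le\epsilon$, with probability at least $1-1/(2d)$, in*

$$
\widetilde O\big((Mz+\tau z^2)\,d^\omega\big)
$$

*operations. Under the hypotheses of Theorem 1, the cost is $\widetilde O(r^3d^\omega/(\rho\tau))$.*

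*Proof.* Divide (1) by $\tau$ and substitute $X=4z\Sigma$. Apply Theorem 8 with $\chi=4Mz$, $1/m=16\tau z^2$, and $\delta=\min(4z\epsilon,1/2)$. Since $\varphi\ge0$, we may take $F_0=\varphi(I)+d\log\chi$. ∎

The output can also be given the zeros of $\widehat\Sigma$. Take $\epsilon\le1/(3d^2z)$ and delete all entries of modulus at most $\epsilon$. On the success event, the result is supported within the support of $\widehat\Sigma$ and has error at most $2d\epsilon$. It is positive definite because $\lambda_{\min}(\widehat\Sigma)\ge1/(dz)$.

**Corollary 10.** *Suppose the graphical lasso objective $\langle S,\Theta\rangle-\log\det\Theta+\|W\circ\Theta\|_1$ (Friedman, Hastie, and Tibshirani 2008) has a minimizer with $\|\widehat\Theta\|_{\rm row}\le M$, where $M$ is given. Put $z=\max_i(S_{ii}+W_{ii})$. Then $\widehat\Theta$ can be computed to Frobenius error $\epsilon$, with probability at least $1-1/(2d)$, in $\widetilde O(M^2z^2d^\omega)$ operations.*

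*Proof.* Optimality gives $(\widehat\Theta^{-1})_{ii}=S_{ii}+W_{ii}$. Substitute $X=4z\Theta$ and apply Theorem 8 with $m=0$. Optimality under scaling gives $\varphi(\widehat X)=d$, so the same choice of $F_0$ is valid. ∎

## 7 A Reduction from Matrix Multiplication

The exponent in the first bound of Corollary 9 cannot be lowered without a correspondingly faster algorithm for multiplying $0/1$ matrices.

**Proposition 11.** *Fix $\tau>0$ and uniform weights with $0<\rho<1$. For large $n$, the integer product of two $n\times n$ zero-one matrices can be obtained in $O(n^2)$ operations from a solution of one PDSCE instance. The instance has $d=3n$, $S\succ0$, $M,z=O(1)$, and required accuracy $\epsilon=d^{-9}$.*

*Proof.* For zero-one matrices $P$ and $Q$, put $\delta=d^{-4}$ and

$$
B_0=\begin{pmatrix}0&P&0\\P^\top&0&Q\\0&Q^\top&0\end{pmatrix},\qquad B=B_0+\mathbf 1\mathbf 1^\top,\qquad S=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top+\delta B.
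$$

Taylor expansion gives, in spectral norm,

$$
\mathcal J_\tau(I+\delta B)=a_0I+a_1\delta B+a_2\delta^2B^2+O(\delta^3d^3),
$$

where $a_0,a_1,a_2>0$ depend only on $\tau$. For large $d$, every entry of this matrix is positive. It therefore satisfies (5) with $\widehat\Gamma=\rho(\mathbf 1\mathbf 1^\top-I)$, and so equals $\widehat\Sigma$. The expansion also shows that $M,z=O(1)$.

An $\epsilon$-accurate solution determines every entry of $B^2$ to within $O(1/d)$. Rounding recovers $B^2$. Removing the terms involving $\mathbf 1\mathbf 1^\top$ gives $B_0^2$, whose upper right block is $PQ$. ∎

## 8 Conclusion

For bounded inputs and fixed tuning parameters, PDSCE can be solved to high accuracy at the cost of polylogarithmically many matrix products. This includes instances on which DPGM needs order $d^2$ iterations.

The result is asymptotic. The hidden powers of $\log d$ are large, we have not analyzed rounding errors, and we report no experiments. The a priori bound grows like $1/(\rho\tau)$, so it does not cover the barrier-free estimator of Xue, Ma, and Zou (2012), and it can lose its advantage when $\rho$ or $\tau$ decreases quickly with $d$. Whether the largest absolute row sum in (2) can be replaced by the average remains open.
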